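\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\one}{{\bf 1}}
\newcommand{\I}{{\mathcal I}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{The extended Mann-Kendall test under arbitrary monotone trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended Mann-Kendall test treats two observations as tied when they differ by at most a level $d$. Its power has been known only in the limit, for fixed $d$ and a small linear trend in location. We approximate the distribution of the test statistic for every sample size, every $d$ and every independent, stochastically increasing sequence of observations. The approximating law is normal with variance one and an explicit mean. The error is bounded in terms of a diagnostic computed from the data, and the order of the bound is optimal. We obtain a necessary and sufficient condition for the approximation to hold, and show that a large effective sample size is neither necessary nor sufficient. For symmetric log-concave errors, a suitable $d$ brings the test within a factor $\sqrt{\log n}$ of the smallest detectable linear trend, and this factor is sharp.
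\end{abstract}

\section{Introduction}

\subsection{Trend analysis with a level of relevant difference}
Monitoring data often contain differences that are too small to be trusted. Motivated by European blood donation records, \citet{ncj} proposed to drop from the trend test of \citet{mann} all pairs of observations that differ by at most a \emph{level of relevant difference} $d$. A user of this test needs to know its power and to know whether normal critical values apply. These questions are hardest when the data are discrete, when the trend is not a linear shift, or when $d$ is so large that most pairs are tied.

\subsection{The extended Mann-Kendall test}
Let $X_1,\dots,X_n$, $n\ge3$, be observed in this order. Fix $d\ge0$ and put $k(x,y)=\sgn(x-y)\one_{\{|x-y|>d\}}$. A pair with $k\neq0$ is called \emph{untied}, and $M$ is the number of untied pairs in the sample. The test is based on
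\[
S=\sum_{i>j}k(X_i,X_j),\quad R_i=\sum_jk(X_i,X_j),\quad \hat V=\frac13\sum_iR_i^2+\frac13M,\quad T=\frac S{\sqrt{\hat V}},
\]
with $T=0$ if $M=0$. The null hypothesis $H_0$ is that the $X_i$ are iid.

Let $Y,Y',Y''$ be independent draws from the \emph{pooled law} $F$, the average of the laws of $X_1,\dots,X_n$. Define
\[
a(x)=\P(|Y-x|>d),\quad h(x)=\E k(x,Y),\quad p=\E a(Y),\quad q=3\E h(Y)^2 .
\]
Under $H_0$, $p$ and $q$ are the constants $2\gamma$ and $3(\alpha_++\alpha_--2\beta)$ of \citet{ncj}. Their Theorem 2.1 says that the null variance of $S$ is
\begin{equation}\label{eq:V0}
V_0=\tfrac19n(n-1)(n-2)q+\tfrac12n(n-1)p .
\end{equation}
Their Theorem 2.2 concerns $X_i=\lambda in^{-3/2}+Z_i$, where the $Z_i$ are iid with a density and $Z_1-Z_2$ has a bounded density $g$. For fixed $\lambda$, $d$ and error law, it says that
\begin{equation}\label{eq:old}
T\Rightarrow N\big(\lambda g(d)/\sqrt{q_0},\,1\big),
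\end{equation}
where $q_0>0$ is the value of $q$ for the errors. On the basis of simulations they also recommend the normal approximation when the effective sample size, which equals $np$ under $H_0$, exceeds 10.

Several general theories are relevant. Asymptotic normality of $U$-statistics of non-identically distributed observations goes back to \citet{hoeffding}, and \citet{han} treat weighted $U$-statistics, including Kendall's tau. \citet{alberink} and \citet{chenshao} give Berry-Esseen bounds in the independent case. These results standardize by the true variance of the statistic or of its projection, whereas $T$ uses an estimate of the \emph{null} variance. The bounds of \citet{leung} for Studentized $U$-statistics assume iid data. For $d=0$, \citet{conger} bound the error under $H_0$ with ordinary ties, and \citet{romano} obtain limiting power along contiguous alternatives while allowing serial dependence. We know of no earlier power approximation that is uniform over monotone trends, error laws and $d$.

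\subsection{Introducing monotone models}
We call $X_1,\dots,X_n$ a \emph{monotone model} if the $X_i$ are independent and $\P(X_i>x)$ is nondecreasing in $i$ for every $x$. Decreasing trends are covered by a change of sign. Put
\[
H=\max_i|R_i|,\qquad \Lambda=H/\sqrt{\hat V}\le\sqrt3,
\]
with $\Lambda=1$ if $M=0$. Thus $\Lambda$ measures the weight of the most influential observation. Our main result, Theorem \ref{thm:main}, is that every monotone model satisfies
\[
|\P(T\le z)-\Phi(z-\theta^*)|\le C(1+|z|)\,\E\Lambda
\]
for all $n$, $d$ and $z$, with an explicit $\theta^*$. Here and below $C$ and $c$ are positive absolute constants that may change from line to line. No density, location structure, contiguity or non-degeneracy is assumed. The key step is an inequality showing that a monotone trend cannot change the variance of $S$ appreciably unless it makes the mean of $S$ large.

Section 2 contains this inequality, the main theorem and a converse. Section 3 draws conclusions for the choice of $d$. Section 4 applies the results to specific models, and Section 5 is a discussion.

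\section{Properties of $S$ and $T$ under monotone trends}

Call three numbers \emph{split} if, after they are ordered, two neighbours differ by more than $d$. Checking the case $x\le y\le z$ shows that
\begin{equation}\label{eq:split}
k(x,y)k(x,z)+k(y,x)k(y,z)+k(z,x)k(z,y)=\one_{\{x,y,z\text{ are split}\}} .
\end{equation}
Hence $q$ is the probability that $Y,Y',Y''$ are split. In particular $\E a(Y)^2\le q\le3\E a(Y)^2$.

Let $\I$ be a closed interval that contains all $X_i$ almost surely; the whole line is allowed. Call $y\in\I$ \emph{active} if it is untied with some point of $\I$, and put $b=\P(Y\text{ is active})$. Each member of a split triple is untied with another member. Therefore $a\le b$ on $\I$, $p\le b^2$ and $q\le b^3$. Define $v=n^3q/9$ and, if $q>0$,
\[
\theta=\frac{\E S}{\sqrt v},\qquad \kappa=\frac b{\sqrt{nq}}\le\frac1{\sqrt{nq}} .
\]
We will often use that
\begin{equation}\label{eq:kappa}
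nb=3\kappa\sqrt v,\qquad n^2p\le9\kappa^2v,\qquad nb\ge\kappa^{-2}.
\end{equation}

\subsection{Properties of $S$}
The first theorem extends \eqref{eq:V0}, which is its special case $\E S=0$.

\begin{thm}\label{thm:var}
In every monotone model, $\E S\ge0$ and
\[
|\Var(S)-V_0|\le(18nb+21)\,\E S,
\]
where $V_0$ is computed from the pooled law.
\end{thm}
{\bf Proof:} Put $h_j(x)=\E k(x,X_j)$ and $e_{ij}=\E h_j(X_i)=-e_{ji}$. As $h_j$ is nondecreasing, $e_{ij}\ge e_{jj}=0$ for $i\ge j$. So $2\E S=\sum_{i,j}|e_{ij}|$. Hoeffding's decomposition reads $S-\E S=L+D$, where $L=\sum_i(A_i-\E A_i)$, $D=\sum_{i>j}D_{ij}$ and
\[
A_i=\sum_j\sgn(i-j)h_j(X_i),\qquad D_{ij}=k(X_i,X_j)-h_j(X_i)+h_i(X_j)+e_{ij}.
\]
The $D_{ij}$ are orthogonal to each other and to $L$, and
\[
\E D_{ij}^2=\E|k(X_i,X_j)|-\E h_j(X_i)^2-\E h_i(X_j)^2+e_{ij}^2\le\E|k(X_i,X_j)|.
\]
It follows that
\begin{equation}\label{eq:crude}
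|A_i|\le na(X_i)\le nb,\qquad \E L^2\le n^3q,\qquad \E D^2\le n^2p/2 .
\end{equation}

We now couple the model to one without trend. Let $Q_1\le\dots\le Q_n$ be the quantile functions of the $X_i$. For $r=1,2,3$ take $U_r$ uniform on $(0,1)$ and $I_r,I_r'$ uniform on $\{1,\dots,n\}$, all independent. Put $W_r=Q_{I_r}(U_r)$ and $W_r'=Q_{I_r'}(U_r)$. Both have law $F$, and the $W_r'$ are independent of $I_1,I_2,I_3$. Write $k_{rs}=k(W_r,W_s)$ and $k_{rs}'=k(W_r',W_s')$.

Given $I_1$ and $I_1'$, the difference $k(W_1,W_2)-k(W_1',W_2)$ has constant sign. With $\bar e_i=\E h(X_i)=n^{-1}\sum_je_{ij}$, its mean absolute value is therefore
\[
\E|\bar e_{I_1}-\bar e_{I_1'}|\le\frac2n\sum_i|\bar e_i|\le\frac{4\E S}{n^2}.
\]
Replacing the second argument in the same way gives
\begin{equation}\label{eq:couple}
\E|k_{12}-k_{12}'|\le8\E S/n^2 .
\end{equation}

We have $\sum_i\E A_i^2=n^3\E[\sgn(I_1-I_2)\sgn(I_1-I_3)k_{12}k_{13}]$. With $k'$ in place of $k$ this expectation factorizes, and the right side becomes $\sum_i(2i-n-1)^2q/3=(n^3-n)q/9$. To bound the change, use
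\[
|k_{12}k_{13}-k_{12}'k_{13}'|\le|k_{12}-k_{12}'|\,|k_{13}|+|k_{12}'|\,|k_{13}-k_{13}'|.
\]
Integrating out $W_3$ in the first term and $W_2'$ in the second gives factors at most $b$. By \eqref{eq:couple} the change is at most $16nb\,\E S$. Moreover $0\le\E A_i\le nb$ and $\sum_i\E A_i=2\E S$, so $\sum_i(\E A_i)^2\le2nb\,\E S$. Thus
\begin{equation}\label{eq:L}
|\E L^2-(n^3-n)q/9|\le18nb\,\E S .
\end{equation}

Next,
\[
\E D^2=n^2\E\Big[\one_{\{I_1\ne I_2\}}\big(\tfrac12|k_{12}|-h_{I_2}(W_1)^2\big)\Big]+\sum_{i>j}e_{ij}^2 .
\]
The last sum is at most $\E S$. The difference $h_{I_2}(W_1)-h(W_1')$ is the conditional expectation of $k_{12}-k_{12}'$ given $(U_1,I_1,I_1',I_2)$, so it also obeys the bound \eqref{eq:couple}. Replacing $k_{12}$ by $k_{12}'$ and $h_{I_2}(W_1)$ by $h(W_1')$ therefore costs at most $(\frac12+2)\cdot8\,\E S$. Hence
\[
|\E D^2-n(n-1)(p/2-q/3)|\le21\,\E S .
\]
Since $(n^3-n)q/9+n(n-1)(p/2-q/3)=V_0$, adding \eqref{eq:L} completes the proof. $\Box$

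\subsection{Properties of the variance estimator}
Summing \eqref{eq:split} over triples gives $\sum_iR_i^2=2M+2N$, where $N$ is the number of split triples in the sample. So
\begin{equation}\label{eq:count}
\hat V=M+\tfrac23N .
\end{equation}
Let $G_i\ge0$ be the decrease in $\hat V$ when $X_i$ is deleted, and let $\nu_i$ be the number of observations untied with $X_i$. An observation with $\nu_i>0$ is untied with the sample maximum or the sample minimum, so there are at most $2H$ such observations. Counting their pairs and triples gives
\begin{equation}\label{eq:det}
\nu_i\le2H,\qquad G_i\le2H^2,\qquad \hat V\le2H^3,\qquad \sum_iG_i\le3\hat V .
\end{equation}

\begin{lem}\label{lem:V}
For independent observations, $|\E\hat V-v|\le n^2p$. If $q>0$ and $\kappa\le1$, then
\[
\E(\hat V-v)^2+\sum_i\E G_i^2\le C\kappa^2v^2,\qquad\text{and so}\quad\P(\hat V<v/4)\le C\kappa^2 .
\]
\end{lem}
{\bf Proof:} The number $n^3q$ is the sum over all $(i,j,l)$ of the probability that independent copies of $X_i,X_j,X_l$ are split. Distinct indices contribute $6\E N$. The terms with $i=j$ contribute at most $2n^2p$, because the third variable must be untied with one of the other two. Hence $0\le v-\frac23\E N\le\frac23n^2p$. Since $0\le\E M\le n^2p/2$, the first claim follows.

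Write \eqref{eq:count} as $\hat V=\sum_Bw_B$, over index sets $B$ of size two or three. Here $0\le w_B\le1$, and $w_B=0$ unless all observations indexed by $B$ are active. Given those observations, the conditional mean of $\sum_{B':B'\cap B\ne\emptyset}w_{B'}$ is at most $7(1+nb+n^2b^2)\le21n^2b^2$. By \eqref{eq:kappa},
\[
\sum_{B\cap B'\ne\emptyset}\E w_Bw_{B'}\le21n^2b^2\,\E\hat V\le C\kappa^2v^2 .
\]
The left side bounds both $\Var(\hat V)$ and $\frac13\sum_i\E G_i^2$. The squared bias is at most $81\kappa^4v^2$. $\Box$

\medskip
The estimator is also the exact permutation variance, a case of the formula of \citet{daniels}. Let $U_1,\dots,U_n$ be iid uniform on $(0,1)$, independent of the data, and reorder the sample by increasing $U_i$. Then $S$ becomes
\begin{equation}\label{eq:perm}
\sum_{i>j}k(X_i,X_j)\,\sgn(U_i-U_j)=\sum_iR_i(2U_i-1)+D' .
\end{equation}
Given the data, this is a Hoeffding decomposition whose two orthogonal parts have variances $\frac13\sum_iR_i^2$ and $\frac13M$. In particular $\E T^2\le1$ under $H_0$.

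\subsection{Monotone alternatives}
Values so extreme that they are unlikely to occur in the sample can dominate $\E S$ and $q$. We remove their effect by winsorizing. Let $t_-$ and $t_+$ be quantiles of $F$ of orders $1/(8n)$ and $1-1/(8n)$. Put $\I^*=[t_-,t_+]$, and let $X_i^*$ be the point of $\I^*$ nearest to $X_i$. A star marks any quantity computed from the $X_i^*$ and $\I^*$. Winsorizing preserves monotone models. Define
\begin{equation}\label{eq:eps}
\theta^*=\frac{3\,\E S^*}{\sqrt{n^3q^*}},\qquad
\varepsilon=1\wedge\Big\{\kappa^*+n\E\Big[\one_{\{Y\notin\I^*\}}\Big(1\wedge\frac{na(Y)}{\sqrt{v^*}}\Big)\Big]\Big\},
\end{equation}
with $\theta^*=0$ and $\varepsilon=1$ if $q^*=0$. Note that $\varepsilon$ depends only on $F$, $n$ and $d$. The test itself is always computed from the original data.

Call $X_i$ an \emph{outlier} if $X_i\notin\I^*$. The expected number of outliers is at most $1/4$. Winsorizing can only turn untied pairs that contain an outlier into ties. Put $J=\sum_i\nu_i\one_{\{X_i\notin\I^*\}}$. Then
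\begin{equation}\label{eq:J}
|S-S^*|\le J,\qquad |H-H^*|\le J,\qquad 0\le\sqrt{\hat V}-\sqrt{\hat V^*}\le J .
\end{equation}
The last two inequalities follow from \eqref{eq:count} and from the triangle inequality for the conditional $L^2$ norm of \eqref{eq:perm}.

\begin{lem}\label{lem:eps}
For independent observations, $c\,\varepsilon\le\E\Lambda\le C\varepsilon$.
\end{lem}
{\bf Proof:} For the upper bound we may assume $\varepsilon<1$. When $\hat V^*\ge v^*/4$, \eqref{eq:J} gives
\[
\Lambda\le2H^*/\sqrt{v^*}+2\big(1\wedge J/\sqrt{v^*}\big).
\]
The number of active winsorized observations bounds $H^*$, so $\E H^*\le nb^*=3\kappa^*\sqrt{v^*}$. Also $\E(\nu_i\mid X_i)\le na(X_i)$. Subadditivity and concavity of $x\mapsto1\wedge x$ then give $\E(1\wedge J/\sqrt{v^*})\le\varepsilon$. Lemma \ref{lem:V} handles the event $\hat V^*<v^*/4$.

For the lower bound we may assume that $\E\Lambda$ is below a small absolute constant. Let $m$ be a median of $\hat V$. It is positive because $\P(\hat V=0)\le\E\Lambda$. The inequality of \citet{efron} states that $\Var(\zeta)\le\sum_i\E(\zeta-\zeta_i)^2$ whenever $\zeta,\zeta_i$ are functions of the sample and $\zeta_i$ does not involve $X_i$. Take $\zeta=\hat V/(\hat V+m)$, and obtain $\zeta_i$ by deleting $X_i$. By \eqref{eq:det},
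\[
\Var(\zeta)\le\E\Big[\one_{\{\hat V>0\}}\sum_iG_i^2/\hat V^2\Big]\le6\E\Lambda^2\le11\,\E\Lambda .
\]
Since $1/2$ is a median of $\zeta$, we have $\E(\zeta-1/2)^2\le2\Var(\zeta)$. Hence $\P(\hat V>4m)\le C\E\Lambda$, and
\begin{equation}\label{eq:H}
\E(1\wedge H/\sqrt m)\le2\E\Lambda+\P(\hat V>4m)\le C_1\E\Lambda .
\end{equation}
Put $H_0=20C_1\sqrt m\,\E\Lambda$. Then $H_0<\sqrt m$ and $\P(H>H_0)\le0.05$. On $\{H\le H_0\}$, \eqref{eq:det} gives $\Lambda\ge1\wedge(2H_0)^{-1/2}$. As $\E\Lambda$ is small, this forces $H_0\ge100$.

By Chebyshev's inequality, a sum of independent indicators with mean $\mu$ exceeds $\mu/2$ with probability at least $1-4/\mu$. With probability at least $1-e^{-1/8}>0.11$ the sample maximum is at least $t_+$, and then $H\ge\#\{j:X_j<t_+-d\}$. So $n\P(Y<t_+-d)>2H_0$ would give $\P(H>H_0)\ge0.09$, which is false. The lower end is treated in the same way, and we find $nb^*\le4H_0$.

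With probability at least $1/4$ there is no outlier and $\hat V\ge m$. Lemma \ref{lem:V} gives
\[
v^*\ge\E\hat V^*-(nb^*)^2\ge m/4-16H_0^2\ge m/8 .
\]
Consequently $\kappa^*=nb^*/(3\sqrt{v^*})\le C\E\Lambda$.

It remains to bound the expectation in \eqref{eq:eps}. Condition on $X_i=x\notin\I^*$ with $na(x)\ge17$. Then $\nu_i$ is a sum of independent indicators with mean at least $na(x)-1\ge16$. With probability at least $1/2$ there is no other outlier and $H\ge\nu_i/2\ge na(x)/5$. The events that $X_i$ is the only outlier are disjoint, so
\[
n\E\big[\one_{\{Y\notin\I^*,\ na(Y)\ge17\}}\big(1\wedge na(Y)/\sqrt m\big)\big]\le10\,\E(1\wedge H/\sqrt m).
\]
Values outside $\I^*$ with $na(Y)<17$ add at most $17/(4\sqrt m)\le H_0/\sqrt m$ to the left side. Now \eqref{eq:H} and $v^*\ge m/8$ give $\varepsilon\le C\E\Lambda$. $\Box$

\medskip
We can now state the main result.

\begin{thm}\label{thm:main}
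There is an absolute constant $C$ such that, for every $n\ge3$, every $d\ge0$, every monotone model and every real $z$,
\begin{equation}\label{eq:main}
|\P(T\le z)-\Phi(z-\theta^*)|\le C(1+|z|)\,\E\Lambda .
\end{equation}
If $q>0$, then also, without winsorizing,
\begin{equation}\label{eq:simple}
|\P(T\le z)-\Phi(z-\theta)|\le C(1+|z|)\,\kappa\le\frac{C(1+|z|)}{\sqrt{nq}} .
\end{equation}
The order $(1+|z|)\E\Lambda$ in \eqref{eq:main} cannot be improved, whatever number is used in place of $\theta^*$.
\end{thm}
{\bf Proof:} We use the following consequence of Theorem 2.1 of \citet{chenshao}. Let $\xi_i$ be a centred function of $X_i$, with $\sum_i\E\xi_i^2=1$, and put $\xi=\sum_i\xi_i$. Let $\Delta,\Delta_i$ be functions of the sample such that $\Delta_i$ does not involve $X_i$. Then
\begin{equation}\label{eq:CS}
\sup_y|\P(\xi+\Delta\le y)-\Phi(y)|\le6.1\sum_i\E|\xi_i|^3+\E|\xi\Delta|+\sum_i\E|\xi_i(\Delta-\Delta_i)| .
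\end{equation}

\emph{Step 1: a perturbed form of \eqref{eq:simple}.} Suppose $q>0$. For a bounded measurable function $\psi$, put $\Psi=\sum_i\psi(X_i)$ and $\eta=n\E|\psi(Y)|$. We claim that
\begin{equation}\label{eq:pert}
\big|\P\big(S+\sqrt v\,\Psi\le z\sqrt{\hat V}\big)-\Phi(z-\theta)\big|\le C(1+|z|)\kappa+C\eta .
\end{equation}
We may assume $(1+|z|)\kappa\le1/400$. The function $\varphi(x)=\sqrt{\max(x,v/4)}$ has Lipschitz constant $v^{-1/2}$. Put $\Xi=D-z(\varphi(\hat V)-\sqrt v)$. By Lemma \ref{lem:V}, outside a set of probability $C\kappa^2$ the event in \eqref{eq:pert} is
\begin{equation}\label{eq:event}
L+\Xi+\sqrt v\,\Psi\le(z-\theta)\sqrt v .
\end{equation}
Obtain $\Xi_i$ from $\Xi$ by removing from $D$ and $\hat V$ all terms that involve $X_i$. Orthogonality of the $D_{ij}$, \eqref{eq:kappa}, \eqref{eq:crude} and Lemma \ref{lem:V} give
\begin{equation}\label{eq:Xi}
\E\Xi^2+\sum_i\E(\Xi-\Xi_i)^2\le C(1+|z|)^2\kappa^2v .
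\end{equation}
With $\sigma^2=\E L^2/v$, \eqref{eq:L} and \eqref{eq:kappa} give
\begin{equation}\label{eq:sigma}
|\sigma^2-1|\le54\kappa\theta+n^{-2}\le54\kappa\theta+\kappa^2 .
\end{equation}

Suppose first that $\kappa\theta\ge1/200$. Then $\theta\ge2(1+|z|)$, so \eqref{eq:event} requires $|L+\Xi|\ge\theta\sqrt v/4$ or $|\Psi|\ge1/2$. Its probability is at most $C(1+\kappa\theta)/\theta^2+2\eta\le C\kappa^2+2\eta$. Also $\Phi(z-\theta)\le4/\theta^2\le C\kappa^2$. So \eqref{eq:pert} holds.

Suppose next that $\kappa\theta<1/200$, so that $|\sigma^2-1|\le1/2$. Apply \eqref{eq:CS} with
\[
\xi_i=\frac{A_i-\E A_i}{\sigma\sqrt v},\qquad
\Delta=\frac{\Xi+\sqrt v\,\Psi}{\sigma\sqrt v},\qquad
\Delta_i=\frac{\Xi_i+\sqrt v\,(\Psi-\psi(X_i))}{\sigma\sqrt v}.
\]
By \eqref{eq:crude}, $|\xi_i|\le C\kappa$, so $\sum_i\E|\xi_i|^3\le C\kappa$. By Cauchy-Schwarz and \eqref{eq:Xi}, the terms with $\Xi$ contribute at most $C(1+|z|)\kappa$. Since $\xi-\xi_i$ is independent of $X_i$, we have $\E|\xi\psi(X_i)|\le(1+C\kappa)\E|\psi(X_i)|$, and the terms with $\Psi$ contribute at most $C\eta$. Thus the probability of \eqref{eq:event} is within $C(1+|z|)\kappa+C\eta$ of $\Phi((z-\theta)/\sigma)$. Finally, by \eqref{eq:sigma},
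\[
\Big|\Phi\Big(\frac{z-\theta}\sigma\Big)-\Phi(z-\theta)\Big|\le\frac{C|\sigma^2-1|}{1+|z-\theta|}\le\frac{C\kappa(1+\theta)}{1+|z-\theta|}\le C\kappa(1+|z|).
\]
This proves \eqref{eq:pert}. Taking $\psi=0$ and using $\P(\hat V=0)\le C\kappa^2$ gives \eqref{eq:simple}.

\emph{Step 2: proof of \eqref{eq:main}.} By Lemma \ref{lem:eps} it suffices to prove the bound with $\varepsilon$ in place of $\E\Lambda$, and we may assume $\varepsilon<1$. Put
\[
\psi(x)=\one_{\{x\notin\I^*\}}\big\{2\big(1\wedge na(x)/\sqrt{v^*}\big)+3\kappa^*\big\},
\]
so that $n\E\psi(Y)\le2\varepsilon$. The probability that some outlier has $na(X_i)>\sqrt{v^*}$ is at most $\varepsilon$. Given $X_i$, the mean and variance of $\nu_i$ are at most $na(X_i)$. Hence
\[
\P\big(\nu_i>2na(X_i)+nb^*\mid X_i\big)\le1/(nb^*)\le(\kappa^*)^2 .
\]
Summing over outliers and using Lemma \ref{lem:V}, we see that $J\le\sqrt{v^*}\,\Psi$ and $\hat V>0$ outside a set of probability $C\varepsilon$. Outside that set, \eqref{eq:J} places the event $\{T\le z\}$ between the two events
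\[
\big\{S^*\pm(1+|z|)\sqrt{v^*}\,\Psi\le z\sqrt{\hat V^*}\big\}.
\]
The proof of \eqref{eq:pert} used only that the $i$th summand of $\Psi$ depends on the $i$th observation alone. It therefore applies unchanged to the winsorized statistics with the perturbations $\pm(1+|z|)\sum_i\psi(X_i)$. Both events have probability within $C(1+|z|)\varepsilon$ of $\Phi(z-\theta^*)$, which proves \eqref{eq:main}.

\emph{Step 3: sharpness.} Take $d=0$, a large fixed $K$ and $r=\lceil K\sqrt n\rceil$. Let $X_1,\dots,X_{n-r}$ be iid uniform on $(0,1)$, and let $X_i=i$ for $i>n-r$. There are no ties, so $\hat V=V_n:=n(n-1)(2n+5)/18$ and $\Lambda\le3/\sqrt n$. We have $T=z_n+s_nT_0$, where $T_0$ is the statistic of the first $n-r$ observations and, as $n\to\infty$,
\[
z_n=\frac{\binom n2-\binom{n-r}2}{\sqrt{V_n}}\to3K,\qquad
s_n=\sqrt{\frac{V_{n-r}}{V_n}}=1-\Big(\frac32+o(1)\Big)\frac K{\sqrt n}.
\]
By \eqref{eq:simple} for $T_0$, the probability that $T\in(z_n-s_n,z_n+s_n]$ is at least $2\Phi(1)-1-C/\sqrt n$. For large $n$, any normal law of variance one gives this interval probability at most
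\[
2\Phi(s_n)-1\le2\Phi(1)-1-0.7K/\sqrt n .
\]
So for every sufficiently large $K$, all large $n$ and any centring, the error at one of the points $z=z_n\pm s_n$ is at least $0.3K/\sqrt n\ge c(1+|z|)\E\Lambda$. $\Box$

\subsection{When is $T$ asymptotically normal?}
We first need an inequality between pairs and triples.

\begin{lem}\label{lem:pq}
For every law $F$ and every $d$, $q\ge p^{3/2}$.
\end{lem}
{\bf Proof:} Let $Q$ be the quantile function of $F$. The set ${\cal D}=\{(s,t)\in(0,1)^2:Q(1-s)>Q(t)+d\}$ has area $p/2$, and its horizontal and vertical sections are intervals starting at $0$. Hence
\[
\P\big(Y>\max(Y',Y'')+d\big)=\iint_{\cal D}2t\,ds\,dt,\qquad
\P\big(Y<\min(Y',Y'')-d\big)=\iint_{\cal D}2s\,ds\,dt .
\]
By exchangeability each of these is at most $q/3$. So $q\ge3\iint_{\cal D}(s+t)\,ds\,dt$. Among sets of area $p/2$, the triangle $\{s+t\le\sqrt p\}$ minimizes this integral, with value $p^{3/2}/3$. $\Box$

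\medskip
The next theorem shows that the power formula holds for all monotone trends exactly when the null distribution is asymptotically normal.

\begin{thm}\label{thm:iff}
Let $F_n$ be any laws and $d_n\ge0$ any levels. The following are equivalent.
\begin{enumerate}
\item[(i)] $T\Rightarrow N(0,1)$ for iid samples of size $n$ from $F_n$.
\item[(ii)] The number $\varepsilon$ in \eqref{eq:eps} tends to $0$.
\item[(iii)] $\Lambda\to0$ in probability for one, or equivalently every, sequence of monotone models with pooled laws $F_n$.
\item[(iv)] For every such sequence there are numbers $\theta_n$ with $\P(T\le z)-\Phi(z-\theta_n)\to0$ for all $z$.
\end{enumerate}
\end{thm}
{\bf Proof:} Lemma \ref{lem:eps} shows that (ii) and (iii) are equivalent, and Theorem \ref{thm:main} shows that they imply (iv). Apply (iv) to iid samples. There $\E T^2\le1$, and $T$ is symmetric by time reversal. So $\theta_n$ is bounded and all its limit points are $0$, which gives (i).

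Assume (i). We prove (iii) for iid samples. On $\{\hat V\le K\}$ the integers $|S|$ and $3\hat V$ are bounded, so $T$ lies in a finite set that does not depend on $n$. As the limit law is continuous, $\hat V\to\infty$ in probability. Lemma \ref{lem:pq}, applied to the empirical law, gives $9\hat V\ge3\sum_iR_i^2\ge(2M)^{3/2}$. Thus $M/\hat V\to0$ in probability. By exchangeability and \eqref{eq:perm},
\[
T'=\sum_ic_i\sqrt3\,(2U_i-1)\Rightarrow N(0,1),\qquad c_i=\frac{R_i}{(\sum_jR_j^2)^{1/2}},
\]
where we take $(c_i)=(1,0,\dots,0)$ if $M=0$. Since $\sum_ic_i^2=1$, the sixth moments of $T'$ are bounded. Therefore
\[
3-\tfrac65\E\sum_ic_i^4=\E(T')^4\to3 .
\]
It follows that $\Lambda\le\sqrt3\max_i|c_i|\to0$ in probability. $\Box$

\medskip
Condition (iii) is the analogue of the negligibility of the largest term in the theory of self-normalized sums, where fourth moment arguments of this kind are also used; see \citet{gine} and \citet{mason}.

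\section{Choice of value for $d$}

\subsection{The effective sample size}
Write $ESS=np$. No fixed threshold on $ESS$ guarantees normality. The correct threshold grows like $n^{1/3}$.

\begin{cor}\label{cor:ess}
In every monotone model with $p>0$,
\[
|\P(T\le z)-\Phi(z-\theta)|\le C(1+|z|)\,(n/ESS^3)^{1/4}.
\]
On the other hand, for every $K>0$ there are iid models with $ESS\ge2K^2n^{1/3}$ in which $T$ does not converge to $N(0,1)$.
\end{cor}
{\bf Proof:} The bound follows from \eqref{eq:simple} and Lemma \ref{lem:pq}. For the second claim take $d=1$. For large $n$, let $F_n$ put mass $Kn^{-1/3}$ at each of $\pm1$, mass $1/n$ at $3$, and the rest at $0$. Then $p\ge2K^2n^{-2/3}$. With probability tending to $e^{-1}$, exactly one observation equals $3$ and at most $2Kn^{2/3}$ equal each of $\pm1$. On this event $H=n-1$ and $\hat V=O(n^2)$. So $\Lambda$ does not tend to $0$, and Theorem \ref{thm:iff} applies. $\Box$

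\subsection{Attainable power}
For fixed $d$, \eqref{eq:old} concerns trends of total size $n^{-1/2}$. Letting $d$ vary with $n$ can do much better. For a given error density $f$, call a sequence $\delta_n$ \emph{detectable} if some tests, which may use $f$ and $\delta_n$, distinguish $X_i=\delta_ni/n+Z_i$ from $X_i=Z_i$ with both error probabilities tending to $0$.

Comparisons with such a benchmark have been made for location estimators by \citet{compton} and \citet{wang}. The latter relate Hellinger distance to quantile spacings, as we do below. That a single threshold can cost a logarithm is also known from these papers and from \citet{pensia}. The point here is that the statistic $T$ itself achieves the comparison.

\begin{thm}\label{thm:d}
Let $f$ be symmetric and log-concave, and let $0<\delta_n\to0$. If $\delta_n/\sqrt{\log n}$ is detectable, then there are levels $d_n$ for which $T\to\infty$ in probability under $X_i=\delta_ni/n+Z_i$. For the triangular density, $\sqrt{\log n}$ cannot be replaced by any sequence of smaller order.
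\end{thm}
Since $\E T^2\le1$ under $H_0$, the conclusion means that $T$ gives a consistent test.

\medskip\noindent
{\bf Proof:} Write $\delta=\delta_n$. For $0<s\le1/2$ define $x_s\ge0$ by $\P(Z>x_s)=s$, and put $\ell(s)=s/f(x_s)$. A log-concave density has a nondecreasing hazard rate, which dominates $|f'|/f$ to the right of the mode. So $\ell$ is continuous and nondecreasing, $|f'(x_s)|/f(x_s)\le1/\ell(s)$ almost everywhere, and $dx_s/ds=-\ell(s)/s$. Put
\[
K_n=n\max_{0<s\le1/2}s\min\{1,\delta^2/\ell(s)^2\}.
\]

\emph{Step 1: $K_n\to\infty$.} Otherwise $K_n<K$ along a subsequence, for some $K\ge1$. For $s\ge s_0=K/n$ we then have $\ell(s)>\delta$ and $\delta^2/\ell(s)^2\le K/(ns)$. Put $f_0=f(x_{s_0})\le s_0/\delta$, and write
\[
\sqrt f=\min(\sqrt f,\sqrt{f_0})+(\sqrt f-\sqrt{f_0})_+ .
\]
The first part is bounded by $\sqrt{f_0}$ and has total variation $2\sqrt{f_0}$. The second is Lipschitz and vanishes outside $[-x_{s_0},x_{s_0}]$. For $|t|\le\delta/\sqrt{\log n}$ this gives
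\[
\int\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy\le4f_0|t|+t^2\int_{s_0}^{1/2}\frac{ds}{\ell(s)^2}\le\frac{5K}n .
\]
The Hellinger affinity between the samples with trend $\delta/\sqrt{\log n}$ and without trend is then at least $(1-5K/(2n))^n$. This stays away from $0$, contradicting detectability.

\emph{Step 2: the level.} Let $u$ attain the maximum in $K_n$. Write $x=x_u$ and $\ell=\ell(u)$, and take $d=2x$. For large $n$ we have $\delta\le\ell(1/2)$, and then maximality forces $\ell\ge\delta$. Thus $K_n=nu\delta^2/\ell^2\le nu$. Maximality also gives $\ell(s)\ge\ell\sqrt{s/u}$ for $u\le s\le1/2$, so $x-x_s\ge2\ell(\sqrt{s/u}-1)$. Together with the monotone hazard rate, this yields for $t\ge0$
\[
\P(Z>x-t\ell)\le2u(1+t/2)^2,\qquad \P(Z>x+t\ell)\le ue^{-t}.
\]
The factor $2$ covers the case $x-t\ell<0$. The trend moves each observation by at most $\delta\le\ell$. Hence $\P(\pm Y>x+j\ell)\le Cu\omega_j$ for all integers $j$, where $\omega_j=e^{-j}$ for $j\ge0$ and $\omega_j=j^2$ for $j<0$.

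If $x+j\ell<Y\le x+(j+1)\ell$, then $Y'<Y-d$ implies $-Y'>x-(j+1)\ell$. Treating $Y'>Y+d$ symmetrically, we get
\[
\E a(Y)^r\le Cu^{r+1}\sum_j\omega_j\omega_{-j-1}^r\le Cu^{r+1},\qquad r=1,2 .
\]
So $p\le Cu^2$ and $q\le Cu^3$. By \eqref{eq:crude}, Lemma \ref{lem:V} and $nu\to\infty$, both $\Var(S)$ and $\E\hat V$ are at most $C(nu)^3$.

In any model $X_i=\mu_i+Z_i$ with nondecreasing $\mu_i$, the symmetry of the density $g$ of $Z_1-Z_2$ gives
\begin{equation}\label{eq:mean}
\E S=\sum_{i>j}\int_{|y|\le\mu_i-\mu_j}g(d+y)\,dy .
\end{equation}
As $f\le u/\ell$ on $[x,\infty)$, we have $\P(Z>x+\ell/2)\ge u/2$. The hazard rate at $x+\ell/2$ is at least $1/\ell$, so $f(y)\ge u/(2\ell)$ for $|y|\le x+\ell/2$. For $0\le y\le\ell/2$, therefore,
\[
g(d+y)\ge\int_0^{\ell/2}f(x+s)f(x+y-s)\,ds\ge\frac{u^2}{8\ell}.
\]
Now \eqref{eq:mean} gives $\E S\ge cn^2\delta u^2/\ell=c(nu)^{3/2}\sqrt{K_n}$. By the inequalities of Chebyshev and Markov, $T\to\infty$ in probability.

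\emph{Step 3: sharpness.} Let $f(y)=(1-|y|)_+$. For small $t>0$,
\[
\int\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy\ge\int_t^{1/2}(\sqrt{y+t}-\sqrt y)^2dy\ge\frac{t^2}8\log\frac1{2t}.
\]
So the affinity tends to $0$, and $\delta_n'$ is detectable, whenever $\delta_n'\le n^{-1/2}$ and $\delta_n'\sqrt{n\log n}\to\infty$. It now suffices to show the following: if $\delta=o(n^{-1/2})$, then for any levels $d_n$ and each $z$ the trend changes $\P(T\le z)$ by $o(1)$.

Put $w=(2-d)_+$. Since $g(y)\le C(2-|y|)_+^3$, \eqref{eq:mean} gives $\E S\le Cn^2\delta(w+\delta)^3$. By passing to subsequences we may assume that $w\sqrt n$ is bounded or tends to infinity.

If $w\sqrt n$ is bounded, then $\E S\to0$. Adding the trend can only increase the integer scores $k(X_i,X_j)$, $i>j$. So with probability at least $1-\E S$ it changes none of them, and $T$ is unchanged.

If $w\sqrt n\to\infty$, then $\delta=o(w)$. With $\I=[-1,1+\delta]$ we have $b\le(w+\delta)^2$. Considering errors within $w/4$ of opposite endpoints gives $p\ge cw^4$, so $q\ge cw^6$ by Lemma \ref{lem:pq}. Thus $\kappa\le C/(w\sqrt n)\to0$ and $\theta\le C\delta\sqrt n\to0$. By \eqref{eq:simple}, $T\Rightarrow N(0,1)$ both with and without the trend. $\Box$

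\section{Application}
We evaluate Theorem \ref{thm:main} in three settings.

First, take the classical test, $d=0$, with continuous observations. Then $q=1$, and \eqref{eq:simple} reads
\[
|\P(T\le z)-\Phi(z-3n^{-3/2}\E S)|\le C(1+|z|)/\sqrt n ,
\]
uniformly over all monotone trends.

Second, let $X_i=\mu_i+Z_i$ with nondecreasing $\mu_i$ and $\mu_n-\mu_1\to0$. Let the errors have a fixed square integrable density, which is equivalent to $g$ being bounded, and fix $d$ with $q_0>0$. Then $g$ is continuous and $q\to q_0$. By \eqref{eq:mean}, the approximation \eqref{eq:simple} holds for each $z$ with error $O(n^{-1/2})$ and
\[
\theta=\Big(\frac{6g(d)}{\sqrt{q_0}}+o(1)\Big)\,n^{-3/2}\sum_{i>j}(\mu_i-\mu_j).
\]
The choice $\mu_i=\lambda in^{-3/2}$ recovers \eqref{eq:old}.

Third, let the errors be uniform on $[0,1]$, a case in which \citet{ncj} noticed that a large $d$ helps. Take $\mu_i=\delta i/n$ and $d=1-w$, where $w\to0$, $nw\to\infty$ and $\delta=o(w)$. With $\I=[0,1+\delta]$, direct calculation gives $b\le2(w+\delta)$, $p\sim w^2$, $q\sim2w^3$ and $\E S\sim n^2w\delta/3$. Hence
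\[
\theta\sim\delta\sqrt{n/(2w)},\qquad \kappa=O\big((nw)^{-1/2}\big),\qquad ESS\sim nw^2 .
\]
For $w=n^{-3/4}$ the effective sample size tends to $0$. Nevertheless the normal approximation has error $O(n^{-1/8})$, and the test has nontrivial power against trends of total size $n^{-7/8}$.

\section{Discussion}
For independent observations with a monotone trend, the power of the extended Mann-Kendall test is determined by the single number $\theta^*$, up to an error of order $\E\Lambda$. The diagnostic $\Lambda$ uses only the counts that are already needed for $\hat V$. Theorem \ref{thm:iff} and Corollary \ref{cor:ess} suggest reporting it in place of the effective sample size, and using permutation critical values when it is not small.

We have not computed the constant in Theorem \ref{thm:main}, so the theorem gives the order of the error but no numerical threshold for small samples. The converse in Theorem \ref{thm:iff} concerns all monotone models with given pooled laws. It does not exclude that one particular alternative has a normal limit while $\Lambda$ does not tend to $0$. The level in Theorem \ref{thm:d} depends on the error density and on the size of the trend. Finally, serial dependence is not covered.

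\begin{thebibliography}{99}
\bibitem[Alberink(2000)]{alberink} Alberink, I.~B. (2000). A Berry-Esseen bound for $U$-statistics in the non-i.i.d.\ case. \emph{J. Theoret. Probab.} 13, 519--533.
\bibitem[Chen and Shao(2007)]{chenshao} Chen, L.~H.~Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\bibitem[Compton and Valiant(2025)]{compton} Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\bibitem[Conger and Viswanath(2007)]{conger} Conger, M. and D. Viswanath (2007). Normal approximations for descents and inversions of permutations of multisets. \emph{J. Theoret. Probab.} 20, 309--325.
\bibitem[Daniels(1944)]{daniels} Daniels, H.~E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33, 129--135.
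\bibitem[Efron and Stein(1981)]{efron} Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596. For the form used here, see S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013, Theorem 3.1.
\bibitem[Gin\'e et~al.(1997)]{gine} Gin\'e, E., F. G\"otze and D.~M. Mason (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.
\bibitem[Han and Qian(2018)]{han} Han, F. and T. Qian (2018). On inference validity of weighted U-statistics under data heterogeneity. arXiv:1804.00034.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Leung et~al.(2023)]{leung} Leung, D., Q.-M. Shao and L. Zhang (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.
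\bibitem[Mann(1945)]{mann} Mann, H.~B. (1945). Nonparametric tests against trend. \emph{Econometrica} 13, 245--259.
\bibitem[Mason(2005)]{mason} Mason, D.~M. (2005). The asymptotic distribution of self-normalized triangular arrays. \emph{J. Theoret. Probab.} 18, 853--870.
\bibitem[Nikolakopoulos et~al.(2023)]{ncj} Nikolakopoulos, S., E. Cator and M.~P. Janssen (2023). Extending the Mann-Kendall test to allow for measurement uncertainty. \emph{Statistics}, doi:10.1080/02331888.2023.2214942. arXiv:2103.13248.
\bibitem[Pensia et~al.(2023)]{pensia} Pensia, A., V. Jog and P.-L. Loh (2023). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inform. Theory}.
\bibitem[Romano and Tirlea(2024)]{romano} Romano, J.~P. and M.~A. Tirlea (2024). Permutation testing for monotone trend. arXiv:2404.06239.
\bibitem[Wang and Gao(2026)]{wang} Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
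\end{thebibliography}

\end{document}
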